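# Wardrop Equilibrium up to a Bounded Number of Vehicles: Private Perception Errors Stabilize Cumulative Route Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Nie (2023) showed that boundedly rational travelers can reach Wardrop equilibrium (WE) by valuing routes at their accumulated costs. Their travelers form a continuum, observe costs exactly, share one logit rule, and must adjust slowly. We show that all four requirements can be dropped together. In our model, finitely many travelers each accumulate a private, noisy perception of every route's daily cost. The errors are unbiased, nondegenerate, uncorrelated across travelers, and have more than two moments. A traveler may follow any choice rule that, on late days $t$, picks a route whose accumulated valuation is within $t^b$ of the best, where $b<1/2$.

Suppose the link costs are separable, strictly increasing, and satisfy a doubling condition that covers the BPR functions. We prove that, almost surely, the realized link flows on *every* sufficiently late day are within a *bounded number of vehicles* of WE. The bound depends only on the network, the doubling constant, and the factor by which error variances may vary over time. It does not depend on the demand, the size of the errors, or the choice rules. Without the errors, logit travelers on two identical links miss WE by half the population infinitely often.

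We also determine which route each traveler takes, up to boundedly many exceptions, which gives a dynamic form of Harsanyi's purification. For cocoercive costs, possibly asymmetric, we obtain an explicit bound on time average.

*Keywords:* Wardrop equilibrium, bounded rationality, finite population, purification, day-to-day dynamics

## 1 Introduction

Wardrop equilibrium (WE) predicts how many vehicles will use each road (Wardrop, 1952). A behavioral foundation for it must explain how separate individuals, none of whom knows the network or the plans of the others, come to divide themselves in the predicted numbers. Beckmann, McGuire and Winsten (1956) asked for the minimum of conditions under which day-to-day (DTD) adjustment accomplishes this.

Li, Wang and Nie (2023) offered an answer with the cumulative logit (CumLog) model. Its travelers add up past route costs and choose by a logit rule. Two routes with equal equilibrium costs can then have different valuations, so logit choice can sustain the unequal splits that WE demands. The model converges to WE from every initial valuation.

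### 1.1 Critiques of the cumulative theory

**Perfect perception.** CumLog travelers choose imperfectly but perceive perfectly. Everyone with the same origin and destination holds the same valuations, and the convergence proof relies on the logit formula.

**Global stability.** Convergence requires the weight on new experience to vanish or to stay below a threshold set by the costs. With a large constant weight, the same dynamics can be chaotic on two parallel links (Chotibut et al., 2020).

**Harsanyi's instability problem.** Harsanyi (1973) asked why indifferent players should randomize with exactly the equilibrium probabilities. CumLog explains the probabilities, but relies on the law of large numbers to turn them into flows. When $N$ travelers actually randomize, the flows fluctuate by order $\sqrt N$ forever, and occasionally by order $N$ (Proposition 3.1).

### 1.2 Our contribution

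We show that answering the first critique also answers the other two. We keep accumulation, let each traveler make private perception errors, and leave the choice rule almost arbitrary. Assumptions 4.1 and 4.2 state what is required of the errors and the choices. Under them we obtain three results.

1. **Equilibrium on every late day.** For separable, strictly increasing, doubling link costs, the realized link flows eventually remain within a bounded number of vehicles of WE, almost surely. The bound is independent of the population size, and there is no step-size condition (Theorem 5.2(i)).
2. **Purification and selection.** For the same costs, all but boundedly many travelers strongly prefer the route they take. Their choices agree, up to boundedly many travelers, with a linear program that involves neither the choice rules nor the past flows (Theorem 5.2(ii)–(iii)).
3. **An explicit bound.** For cocoercive costs, which is the property used by Li et al. (2023), a bound with an explicit constant holds on time average (Theorem 5.3).

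The errors cannot be dispensed with, and the exponent $1/2$ in the choice assumption cannot be increased (Propositions 3.1 and 6.1). The results concern the long run of a fixed population. We do not bound the waiting time, and the constant in Theorem 5.2 is not explicit.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the game. Section 4 presents the model, and Section 5 states the results and outlines their proofs. Section 6 gives two examples and Section 7 concludes. Complete proofs are in Appendix A.

**Notation.** For a vector $z$ and an index set $H$, $z_H$ is the corresponding subvector, whose norm is zero if $H=\emptyset$. A statement holds *on all late days* if it holds for all $t$ beyond some, possibly random, day.

## 2 Related Studies

### 2.1 Dynamical models in routing games

Horowitz (1984) studied DTD models based on averaged costs, including a version in which past perception errors are remembered. Cascetta (1989) treated a finite population as a Markov chain. Davis and Nihan (1993) derived a large-population approximation for such chains, with Gaussian fluctuations of order $\sqrt N$. This literature is organized around stochastic user equilibrium.

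For a continuum of travelers, no-regret learning gives approximate WE on most days (Blum, Even-Dar and Ligett, 2006). Convergence of the daily flows is known for particular algorithms with controlled step sizes (Krichene, Drighès and Bayen, 2015; Li et al., 2023). Li et al. (2024) proved that CumLog, started without prior information, selects the maximum-entropy route flow.

### 2.2 Learning in finite populations

Pure Nash equilibria of congestion games can be reached by multiplicative weights with small steps, in generic games (Kleinberg, Piliouras and Tardos, 2009), and by joint strategy fictitious play with inertia (Marden, Arslan and Shamma, 2009). These results prescribe the rule, and each player evaluates the cost she would have had after adding herself to another route. Our travelers perceive only the costs that actually occurred.

The distinction matters. In the minority game, Marsili and Challet (2001) found aggregate variance of order $N$ or $N^2$ for cumulative learners who ignore their own impact, and far smaller variance for learners who account for it. That literature also observed that dispersed initial scores reduce fluctuations, which is the closest precedent for our mechanism.

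Noisy cumulative learning was studied by Bravo and Mertikopoulos (2017) and by Cauvin, Legacci and Mertikopoulos (2025). The latter show that noise repeatedly drives each player toward pure strategies, and that only pure Nash equilibria can be limits. These results do not bound the daily aggregate flow. Our choice assumption is a quantitative relative of the mean-based learning of Braverman et al. (2018).

### 2.3 Mathematical tools

That only about as many agents as there are prices need be indifferent is familiar from the Shapley–Folkman lemma (Starr, 1969) and from generic markets (Hsu et al., 2016). We make such a count hold on all late days using the trace condition and supermartingale method of Peres, Popov and Sousi (2013).

We also adapt the proximity argument of Cook et al. (1986) and the "be the leader" inequality of Kalai and Vempala (2005). Lemma 5.8 is a nonlinear form of the perceptron cycling theorem (Block and Levin, 1970). Its proof uses a finite envelope of affine functions whose active slopes have the right signs. We borrow that idea, in a much simpler setting, from work on reaction networks (OpenAI, 2026).

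### 2.4 Summary

We know of no earlier result that bounds the daily distance from WE by a number of vehicles independent of the population, for travelers who see only noisy realized costs and follow no prescribed choice rule.

## 3 Problem Setting

A *network* consists of a finite link set $\mathbb E$ and, for each of finitely many origin-destination (OD) pairs $w$, a finite route set $\mathbb K_w$. Let $\mathbb K$ be the disjoint union of these sets, and let $a_k\in\{0,1\}^{\mathbb E}$ be the link incidence vector of route $k$. Put
$$m=\dim\operatorname{span}\{a_k-a_{k'}: k,k'\text{ serve the same OD pair}\}\le|\mathbb E|.$$

There are $N$ travelers. Traveler $i$ drives one vehicle and chooses from the route set $\mathbb K_i$ of her OD pair. An *assignment* is a vector $p=(p_{ik})$ with $p_{ik}\ge0$ and $\sum_{k\in\mathbb K_i}p_{ik}=1$ for each $i$. Let $\mathbb P$ be the set of assignments. The link flow of $p$, counted in vehicles, is $x(p)=\sum_{i,k}p_{ik}a_k$. Link costs are given by a continuous map $u$, and route $k$ costs $c_k(x)=\langle a_k,u(x)\rangle$.

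### 3.1 Wardrop equilibrium

An assignment $p$ is a WE if $p_{ik}>0$ only when $k$ minimizes $c_k(x(p))$ over $\mathbb K_i$. Fractional assignments are allowed, so this is the usual WE of the demand. The set $\mathbb P^*$ of such assignments is nonempty. Fix $p^*\in\mathbb P^*$ and put $x^*=x(p^*)$. If the costs are separable and strictly increasing, $x^*$ is the same for every WE (Beckmann et al., 1956).

### 3.2 CumLog in a finite population

CumLog updates a shared valuation by $s^{t+1}=s^t+\eta^{t+1}c(x^t)$ and gives route $k$ a probability proportional to $\exp(-rs_k^t)$. Suppose the travelers draw their routes independently with these probabilities, and $x^t$ is the realized flow.

**Proposition 3.1.** *On two parallel links with the same strictly increasing cost, for any $r$ and any $(\eta^t)$,*
$$\mathbf E\,(x_1^t-x_1^*)^2\ge N/4\quad\text{for all }t.$$
*Almost surely, $|x_1^t-x_1^*|=N/2$ on infinitely many days.*

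*Proof.* Here $x_1^*=N/2$. Given the past, $x_1^t$ is binomial with some parameter $y$. Its mean squared distance from $N/2$ is $N/4+(N^2-N)(y-\frac12)^2$. All travelers take the same link with conditional probability at least $2^{1-N}$, so the conditional Borel–Cantelli lemma gives the second claim. ∎

## 4 The Cumulative Perception Model

Traveler $i$ begins with arbitrary deterministic valuations $s_{ik}^0$. On day $t=0,1,\dots$ she takes a route $k_i^t$. These choices form an integral assignment $p^t$ with flow $x^t=x(p^t)$. She then adds her perception of the day's costs to her valuations:
$$s_{ik}^{t+1}=s_{ik}^t+c_k(x^t)+\xi_{ik}^{t+1},\qquad k\in\mathbb K_i. \tag{1}$$
Writing $U^t=\sum_{t'<t}u(x^{t'})$ and $W^t=\xi^1+\dots+\xi^t$, we have
$$s_{ik}^t=\langle a_k,U^t\rangle+s_{ik}^0+W_{ik}^t. \tag{2}$$
Let $\mathcal F_t$ be the history up to and including the choices of day $t$.

**Assumption 4.1 (private errors).** Conditionally on $\mathcal F_t$, the errors $\xi_{ik}^{t+1}$ have mean zero, errors of different travelers are uncorrelated, and the absolute moments of some order $\nu>2$ are bounded by a constant. There are constants $\Lambda\ge1$ and $\sigma_{ikk'}>0$ such that, for all $t$ and all distinct $k,k'\in\mathbb K_i$,
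$$\sigma_{ikk'}^2\le\operatorname{Var}\big(\xi_{ik}^{t+1}-\xi_{ik'}^{t+1}\mid\mathcal F_t\big)\le\Lambda\,\sigma_{ikk'}^2.$$

**Assumption 4.2 (tolerant choice).** There are $b\in[0,1/2)$ and an integer $n_0\ge0$ such that, almost surely, on each late day all but at most $n_0$ travelers satisfy
$$s^t_{ik_i^t}\le\min_{k\in\mathbb K_i}s_{ik}^t+t^b.$$

The exceptional travelers may do anything, and may differ from day to day. Our bounds are expressed through
$$q=m+\lfloor2\Lambda\rfloor+n_0 .$$
With constant error variances and no exceptional travelers, $q=m+2$.

### 4.1 Difference between shared and private accumulation

With shared valuations, when one traveler is nearly indifferent between two routes, so is everyone of the same OD pair. A single day's costs can then move a large share of the demand.

Private errors spread the valuations over a range of order $\sqrt t$. By (2), congestion shifts all valuation differences through only $m$ common parameters. It can therefore hold only about $m$ travelers near indifference at a time. Those few absorb the daily feedback while the rest keep their routes. The population thus adjusts in small steps, although no individual reduces the weight on new experience.

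### 4.2 Behavioral interpretation

The errors may be arbitrarily small or large, and may differ among travelers. One traveler's errors may be correlated across routes, for instance because they are sums of link errors. Within the factor $\Lambda$, their variance may depend on congestion and on the route she drove.

Assumption 4.2 holds with $n_0=0$ for any population that mixes the following rules.

- **Logit choice with any $r_i>0$.** The band is violated with probability at most $|\mathbb K|e^{-r_it^b}$, which is summable for $b>0$.
- **Additive random utility, including probit.** If the daily random terms have bounded moments of order $\nu'>2$, the probability is $O(t^{-b\nu'})$. This is summable for $b>1/\nu'$.
- **Satisficing.** The traveler keeps her route until its valuation is worse than the best by a fixed amount, and then takes the best.
- **Best sample mean.** The traveler takes the route whose perceived cost has been lowest on average.

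Within the band, choices may depend on the whole history and may be coordinated by an adversary. As in CumLog, the tolerance applies to accumulated costs, so a route that is persistently worse is eventually abandoned.

## 5 Global Stability

**Assumption 5.1 (doubling costs).** The cost of link $e$ is a continuous, strictly increasing function $u_e:[0,\infty)\to\mathbb R$ of its own flow. There is $\kappa\ge1$ such that, for all $e$, $x\ge0$ and $y>0$,
$$\frac1\kappa\le\frac{u_e(x+2y)-u_e(x+y)}{u_e(x+y)-u_e(x)}\le\kappa .$$

The function $x^P$ with $P\ge1$ satisfies this with $\kappa=2^P-1$. Hence so does every nonconstant polynomial of degree at most $P$ with nonnegative coefficients. Standard BPR functions have $\kappa=15$, whatever their capacities and free-flow times. The assumption makes no comparison between different links, and it allows zero slope at zero flow.

**Main result.**

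**Theorem 5.2.** *For every network and every $\kappa\ge 1$ there is a constant $C$ with the following property. Take any finite population and any initial valuations, and suppose Assumptions 4.1, 4.2 and 5.1 hold. Fix $\theta<1/2$. Then, almost surely, on all late days $t$:*

*(i) $\|x^t-x^*\|_\infty\le Cq$, and at most $Cq$ travelers take a route that is not shortest at WE;*

*(ii) $\|p^t-\pi^t\|_1\le Cq$ for every solution $\pi^t$ of the linear program*
$$\min_{p\in\mathbb P^*}\ \sum_{i,k}\big(s_{ik}^0+W_{ik}^t\big)p_{ik}; \tag{3}$$

*(iii) all but at most $q$ travelers take a route whose valuation is better than that of each of their other routes by more than $t^\theta$.*

The next result does not need Assumption 5.1.

**Theorem 5.3.** *Suppose Assumptions 4.1 and 4.2 hold, every route has at most $\ell$ links, and for some $L>0$,*
$$\langle u(x)-u(x'),x-x'\rangle\ge\tfrac1L\|u(x)-u(x')\|_2^2$$
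*for all feasible link flows $x,x'$. Then, almost surely,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\langle u(x^t)-u(x^*),x^t-x^*\rangle\le2\ell Lq^2 .$$
*In particular, the long-run root mean square of $\|u(x^t)-u(x^*)\|_2$ is at most $\sqrt{2\ell}\,qL$.*

### 5.1 Interpretation of the convergence result

**Accuracy.** Theorem 5.2(i) gives a relative flow error of order $1/N$. This order cannot be improved in general, because $x^t$ is integral and $x^*$ need not be. In Theorem 5.3, if capacities grow with demand so that $u(x)=\bar u(x/N)$, then $L$ and the cost error are also of order $1/N$.

**Robustness.** Each traveler who behaves arbitrarily adds at most $C$ vehicles to the bound. A small group therefore cannot set off a large oscillation on late days.

**Harsanyi's problem.** The routes used at WE cost the same, yet by part (iii) almost nobody is indifferent among them. The equilibrium split is carried out through strict individual preferences, and part (ii) says who goes where. Harsanyi's purification recovers the equilibrium of the original game as the disturbances vanish. Here the daily errors keep their size forever.

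### 5.2 Sketch of the proof

**Step 1.** We first show that few travelers are ever close to indifference.

**Lemma 5.4.** *Under Assumption 4.1, fix $\theta<1/2$. Almost surely, on each late day at most $m+\lfloor2\Lambda\rfloor$ travelers have two distinct routes with $|s_{ik}^t-s_{ik'}^t|\le t^\theta$.*

The proof is in Appendix A.1. The lemma lets us reduce the problem to a deterministic one.

**Definition 5.5.** A realization of (1) is *$q$-regular* if there are days $0=t_0<t_1<\cdots$, with $T_j=t_{j+1}-t_j=o(t_j)$, such that:

- **(R1)** For all large $j$ and each day $t$ in the *window* $[t_j,t_{j+1}]$, all but at most $q$ travelers are *settled* on day $t$. This means that the route they take on day $t$ is their unique best-valued route on every day of the window.
- **(R2)** $\varepsilon_j:=2\|W^{t_{j+1}}-W^{t_j}\|_\infty/T_j\to0$.

**Proposition 5.6.** *Under Assumptions 4.1 and 4.2, almost every realization is $q$-regular.*

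The proof is in Appendix A.2.

**Step 2.** Small steps alone do not give a bound that is uniform over costs. One misplaced vehicle on a steep link can outweigh the cost signal of many misplaced vehicles on a flat link. We therefore compare the actual assignment with a *shadow* assignment in which chosen flows are held exactly at equilibrium.

Let $\gamma_k\ge0$ be the excess of $c_k(x^*)$ over the least equilibrium cost of its OD pair. Put $\mathbb K^+=\{k:\gamma_k>0\}$ and $J=\mathbb E\sqcup\mathbb K^+$. Define vectors in $\mathbb R^J$ by
$$z(p)=\Big(x(p)-x^*,\ \big(\textstyle\sum_ip_{ik}\big)_{k\in\mathbb K^+}\Big),\qquad g(x)=\Big(u(x)-u(x^*),\ (\gamma_k)_{k\in\mathbb K^+}\Big).$$
Write $z^t=z(p^t)$, and let $\bar g^j$ be the average of $g(x^t)$ over $t_j\le t<t_{j+1}$.

For $H\subseteq J$, put $\mathbb P_H=\{p\in\mathbb P:z_H(p)=0\}$. This set contains $p^*$. An *$H$-shadow* is any sequence $(\pi^t)$ such that $\pi^t$ minimizes $\langle s^t,p\rangle$ over $\mathbb P_H$.

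**Lemma 5.7.** *There are a constant $C_1$, depending only on the network, and a finite set $D_H\subset\{d\in\mathbb R^J:d_H=0\}$, depending only on the network, $\mathbb K^+$ and $H$, such that every $H$-shadow of a $q$-regular realization has the following properties.*

*(a) On all late days, $\|\pi^t-p^t\|_1\le C_1\big(q+\|z_H^t\|_\infty\big)$.*

*(b) The vector $z(\pi^{t_{j+1}})-z(\pi^{t_j})$ is a nonnegative combination of vectors $d\in D_H$ with $\langle\bar g^j,d\rangle\le\varepsilon_j$.*

*(c) $\displaystyle\limsup_{n\to\infty}\frac1{t_n}\sum_{j<n}T_j\,\langle\bar g^j,z(\pi^{t_{j+1}})\rangle\le0$.*

The proof is in Appendix A.3.

**Step 3.** Part (c) will bring the shadow near equilibrium infinitely often. Part (b) says that it moves along approximate descent directions. The errors in these directions could conceivably add up over infinitely many windows. The next lemma rules this out, because the directions come from a finite set.

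**Lemma 5.8.** *Let $\Phi$ be a sum of continuously differentiable convex functions of the individual coordinates on a compact box $B$, and let $D$ be a finite set of vectors. For each $\epsilon>0$ there is $\delta>0$ with the following property. If a sequence $(y^j)$ in $B$ satisfies*
$$y^{j+1}-y^j\in\operatorname{cone}\{d\in D:\langle\nabla\Phi(y^{j+1}),d\rangle\le\delta\}\quad\text{for all }j,$$
*then $\Phi(y^{j'})\le\Phi(y^j)+\epsilon$ whenever $j'\ge j$.*

Here the cone of the empty set is $\{0\}$. The proof is in Appendix A.4.

**Step 4.** We sort the coordinates of $J$ by the steepness of their costs. We then control one group at a time, holding all steeper groups at equilibrium in the shadow.

**Proposition 5.9.** *There is a constant $C_2$, depending only on the network and $\kappa$, such that under Assumption 5.1 every $q$-regular realization with $q\ge1$ satisfies $\|z^t\|_\infty\le C_2q$ on all late days.*

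The proof is in Appendix A.5. Appendix A.6 deduces both theorems.

## 6 Examples

### 6.1 Test of the choice condition

**Proposition 6.1.** *Theorem 5.2(i) fails if any exponent $b>1/2$ is allowed in Assumption 4.2.*

*Proof.* Take two parallel links with $u_e(x)=x$, zero initial valuations, and independent standard normal errors. Let everyone take link 1 on even days and link 2 on odd days. By the law of the iterated logarithm, each traveler's two valuations differ by at most $N+O(\sqrt{t\log\log t})$. This is below $t^b$ on all late days, so $q=3$. Yet $|x_1^t-x_1^*|=N/2$ every day. ∎

### 6.2 Selection among WE route flows

Consider the three-node, four-link network used by Li et al. (2023). A route consists of one of the parallel links 1 and 2, followed by one of the parallel links 3 and 4. Give all four links the same BPR cost, and let $N$ be even and $s^0=0$.

Let route errors be sums of Gaussian link errors, independent across days and travelers. Suppose that the error difference between links 1 and 2, and that between links 3 and 4, are standard normal with correlation $\rho\in(-1,1)$. Then $q=4$.

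Program (3) separates by stage. It puts on link 1 the $N/2$ travelers whose accumulated errors favor link 1 most, and does the same for link 3. The share it assigns to route $(1,3)$ is thus the fraction of $N$ independent bivariate normal points lying below both sample medians. The law of this share is the same for all $t\ge1$. By the law of large numbers and the Gaussian orthant formula, it converges in probability as $N\to\infty$ to
$$\frac14+\frac{\arcsin\rho}{2\pi}.$$

By Theorem 5.2(ii), the realized share is within $4C/N$ of the assigned share on all late days. The maximum-entropy WE, which error-free CumLog selects (Li et al., 2024), has share $1/4$. Multiplying all errors by a positive constant does not change the solution of (3). Arbitrarily small errors can therefore move the long-run share toward any value in $(0,1/2)$, while the link flows stay near WE.

## 7 Conclusions

For doubling link costs, accumulating private, unbiased perceptions holds a finite population within a bounded number of vehicles of WE. No common choice rule or adjustment speed is needed. The errors give almost every traveler a strict preference and leave only a few to respond to each day's congestion.

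The model retains two features of CumLog: travelers receive information about all their routes, and their memory does not fade. We have not determined whether Theorem 5.2 holds without the doubling condition, how its constant grows with the network, or how long the approach to equilibrium takes.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 5.4

We need a rate of escape for martingales that satisfy the trace condition of Peres, Popov and Sousi (2013). In this subsection $|\cdot|$ is the Euclidean norm, and $K$ denotes constants that do not depend on time.

**Lemma A.1.** *Let $(M^t)$ be a martingale in $\mathbb R^n$ with deterministic $M^0$. Suppose its increments have uniformly bounded conditional moments of order $\nu>2$. Suppose also that their conditional covariance matrices have largest eigenvalue at most $\Lambda$ and trace at least a constant $\rho>2\Lambda$. Then $|M^t|/t^\theta\to\infty$ almost surely for every $\theta<1/2$.*

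*Proof.* We may assume $\nu\le3$. Choose $\alpha>0$ with $2\alpha+2<\nu$ and $2(\alpha+1)\Lambda<\rho$, and put $\varphi(y)=(1+|y|^2)^{-\alpha}$. For $|y|\ge1$ and every $\Delta$,
$$\Big|\varphi(y+\Delta)-\varphi(y)-\langle\nabla\varphi(y),\Delta\rangle-\tfrac12\Delta^{\mathsf T}\nabla^2\varphi(y)\Delta\Big|\le K\,(|\Delta|/|y|)^\nu .$$
For $|\Delta|\le|y|/2$ this follows from Taylor's theorem, since the third derivatives along the segment are $O(|y|^{-3})$. For $|\Delta|>|y|/2$ it follows from $0<\varphi\le1$, $|\nabla\varphi(y)|\le K/|y|$ and $\|\nabla^2\varphi(y)\|\le K/|y|^2$.

The Hessian is
$$\nabla^2\varphi(y)=-2\alpha(1+|y|^2)^{-\alpha-1}\Big(I-\frac{2(\alpha+1)\,yy^{\mathsf T}}{1+|y|^2}\Big).$$
Hence, when $|M^t|\ge1$,
$$\mathbf E[\varphi(M^{t+1})\mid\mathcal F_t]-\varphi(M^t)\le-\alpha\big(\rho-2(\alpha+1)\Lambda\big)(1+|M^t|^2)^{-\alpha-1}+K|M^t|^{-\nu}.$$
The right side is negative once $|M^t|$ exceeds some constant $r_0$.

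Fix $0<\theta<\theta'<1/2$ and a large integer $T$. Let $\tau$ be the first time at which $|M^t|\ge T^{\theta'}$. Optional stopping gives
$$\mathbf E|M^{\tau\wedge T}|^2\ge\rho\,\mathbf E(\tau\wedge T)\ge\rho T\Pr(\tau>T).$$
On the other hand, $|M^{\tau\wedge T}|\le T^{\theta'}+\max_{t\le T}|M^t-M^{t-1}|$. The maximum has $\nu$-th moment at most $KT$, and so second moment at most $KT^{2/\nu}$. Therefore
$$\Pr(\tau>T)\le K\big(T^{2\theta'-1}+T^{2/\nu-1}\big).$$

Start $\varphi(M^t)$ at time $\tau$ and stop it when $M^t$ enters the closed ball of radius $(2T)^\theta>r_0$. The result is a nonnegative supermartingale. The probability that $\tau\le T$ and that such an entry follows is thus at most
$$\Big(\frac{1+(2T)^{2\theta}}{1+T^{2\theta'}}\Big)^{\alpha}\le KT^{-2\alpha(\theta'-\theta)} .$$

Outside these two events, $|M^t|>t^\theta$ throughout $[T,2T]$. Both bounds are summable over $T=2,4,8,\dots$, so by Borel–Cantelli $|M^t|>t^\theta$ for all large $t$. Since $\theta<1/2$ was arbitrary, the claim follows. ∎

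*Proof of Lemma 5.4.* Put $n=m+\lfloor2\Lambda\rfloor+1$. Fix $n$ distinct travelers and, for each such traveler $i$, two distinct routes $k_i,k_i'$. There are finitely many selections of this kind, so it suffices to treat one. If there is none, the lemma is trivial.

Write $\sigma_i=\sigma_{ik_ik_i'}$, and let $Y^t\in\mathbb R^n$ have coordinates
$$Y_i^t=\big(s_{ik_i}^0+W_{ik_i}^t-s_{ik_i'}^0-W_{ik_i'}^t\big)/\sigma_i .$$
This is a martingale. Its increments have diagonal conditional covariance with entries in $[1,\Lambda]$.

By (2), the vector $Z^t$ with coordinates $(s_{ik_i}^t-s_{ik_i'}^t)/\sigma_i$ differs from $Y^t$ by an element of the fixed subspace
$$\Big\{\big(\langle a_{k_i}-a_{k_i'},U\rangle/\sigma_i\big)_i:\ U\in\mathbb R^{\mathbb E}\Big\},$$
whose dimension is at most $m$. Let $Q$ be the orthogonal projection onto its orthogonal complement. Then $QZ^t=QY^t$.

The conditional covariances of the increments of $QY^t$ have largest eigenvalue at most $\Lambda$ and trace at least $n-m>2\Lambda$. Lemma A.1 gives $|Z^t|/t^\theta\ge|QY^t|/t^\theta\to\infty$. On late days, the $n$ selected valuation differences therefore cannot all be at most $t^\theta$ in absolute value. ∎

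### A.2 Proof of Proposition 5.6

Choose $\beta\in(1+2/\nu,\,2)$ and set $t_j=\lfloor j^\beta\rfloor$. Then $T_j\sim\beta j^{\beta-1}$, so $T_j=O(t_j^{1-1/\beta})$.

By the Burkholder–Davis–Gundy inequality, the quantity $\max_{t_j\le t\le t_{j+1}}\|W^t-W^{t_j}\|_\infty$ has $\nu$-th moment $O(T_j^{\nu/2})$. For fixed $\epsilon>0$, it exceeds $\epsilon T_j$ with probability $O(j^{-(\beta-1)\nu/2})$, which is summable. It is therefore $o(T_j)$ almost surely, and (R2) follows. Costs are bounded on the feasible flows, so every valuation changes by $O(T_j)$ within window $j$.

Choose $\theta$ with $\max\{b,1-1/\beta\}<\theta<1/2$, and apply Lemma 5.4 on day $t_j$. For large $j$, all but $m+\lfloor2\Lambda\rfloor$ travelers have one route that, throughout the window, is better than each of their other routes by more than
$$t_j^\theta-O(T_j)>t_{j+1}^b .$$
By Assumption 4.2, on each day of the window all but $n_0$ of these travelers take that route. This is (R1). ∎

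### A.3 Proof of Lemma 5.7

The map $z$ is affine, and $\|z(p)-z(p')\|_\infty\le\|p-p'\|_1$. Moreover, $c_k(x)$ equals $\langle a_k,u(x)-u(x^*)\rangle+\gamma_k$ plus a term that depends only on the OD pair. So for all $p,p'\in\mathbb P$,
$$\langle s^{t_{j+1}}-s^{t_j},\,p'-p\rangle=T_j\langle\bar g^j,\,z(p')-z(p)\rangle+\langle W^{t_{j+1}}-W^{t_j},\,p'-p\rangle. \tag{4}$$

**Swaps and trades.** A *swap* $\omega$ is the vector in assignment space that moves one unit of one traveler from one of her routes to another. Its *effect* $d(\omega)\in\{-1,0,1\}^J$ is its image under the linear part of $z$.

A *trade* is a convex combination $\tau=\sum\mu_\omega\omega$ of swaps such that the vectors $d(\omega)_H$ are affinely independent and $\sum\mu_\omega d(\omega)_H=0$. A trade involves at most $|H|+1$ swaps, and their effects determine its weights. The effects of all trades therefore lie in a finite set $D_H$ that depends only on $J$ and $H$.

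Given $p,p'\in\mathbb P$, match each traveler's decreases with her increases. This gives
$$p'-p=\sum\lambda_\omega\omega,\qquad\lambda\ge0,\qquad\|p'-p\|_1=2\sum\lambda_\omega,$$
where each swap used lowers a coordinate at which $p>p'$ and raises one at which $p<p'$. For any $0\le\lambda'\le\lambda$, both $p+\sum\lambda'_\omega\omega$ and $p'-\sum\lambda'_\omega\omega$ lie coordinatewise between $p$ and $p'$. Both therefore belong to $\mathbb P$.

As long as zero lies in the convex hull of $\{d(\omega)_H:\lambda_\omega>0\}$, Carathéodory's theorem supplies a trade among these swaps. Subtract from $\lambda$ the largest possible multiple of that trade, and repeat. The support shrinks each time, so the process stops at some remainder $\lambda^0$.

The convex hull of the vectors $d(\omega)_H$ in the support of $\lambda^0$ avoids zero. Only finitely many such hulls can occur for a given network, and trades leave $z_H$ unchanged. Hence, for a constant $C_0$ depending only on the network,
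$$\sum\lambda_\omega^0\le C_0\,\|z_H(p')-z_H(p)\|_\infty. \tag{5}$$
Each extracted trade $\tau$, with its multiple $\mu>0$, satisfies
$$p+\mu\tau\in\mathbb P,\qquad p'-\mu\tau\in\mathbb P. \tag{6}$$

**Part (a).** On a late day $t$, obtain an integral assignment $\hat p$ from $p^t$ by moving each unsettled traveler to a best-valued route. Then $\|\hat p-p^t\|_1\le2q$ and $\|z_H(\hat p)\|_\infty\le\|z_H^t\|_\infty+q$.

Decompose $\pi^t-\hat p$ as above. Every swap used moves a traveler off a best-valued route. So $\langle s^t,\omega\rangle\ge0$, and the inequality is strict if that traveler is settled. For each extracted trade, (6) gives $\pi^t-\mu\tau\in\mathbb P_H$, and the optimality of $\pi^t$ gives $\langle s^t,\tau\rangle\le0$.

The trades therefore involve only unsettled travelers. The swaps of one traveler have total weight at most one, so the trades have total weight at most $q$. Together with (5),
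$$\|\pi^t-p^t\|_1\le2q+2\Big(q+C_0\big(\|z_H^t\|_\infty+q\big)\Big).$$

**Part (b).** Decompose $\pi^{t_{j+1}}-\pi^{t_j}$. By (5), the remainder is zero. For each trade $\tau$, (6) and optimality on the two days give
$$\langle s^{t_j},\tau\rangle\ge0\ge\langle s^{t_{j+1}},\tau\rangle .$$
Since $\|\tau\|_1\le2$, identity (4) shows that the effect $d$ of $\tau$ satisfies $\langle\bar g^j,d\rangle\le\varepsilon_j$.

**Part (c).** Put $V_j=\langle s^{t_j},p^*-\pi^{t_j}\rangle\ge0$. Using the optimality of $\pi^{t_j}$, and then (4) with $z(p^*)=0$,
$$V_{j+1}\le V_j+\langle s^{t_{j+1}}-s^{t_j},\,p^*-\pi^{t_{j+1}}\rangle\le V_j-T_j\langle\bar g^j,z(\pi^{t_{j+1}})\rangle+N\varepsilon_jT_j .$$
Sum over $j<n$, divide by $t_n$, and use $V_n\ge0$ and $\varepsilon_j\to0$. ∎

### A.4 Proof of Lemma 5.8

For $v\in B$, let $\Phi_v$ be the affine function tangent to $\Phi$ at $v$. Put $D_v=\{d\in D:\langle\nabla\Phi(v),d\rangle>0\}$. Choose $\delta_v>0$ smaller than $\langle\nabla\Phi(v),d\rangle$ for every $d\in D_v$. The set
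$$O_v=\{y\in B:\ \langle\nabla\Phi(y),d\rangle>\delta_v\text{ for all }d\in D_v\}$$
is open in $B$.

If $\Phi(y)=\Phi_v(y)$, then each summand of $\Phi$ is affine between the corresponding coordinates of $v$ and $y$. Hence $\nabla\Phi(y)=\nabla\Phi(v)$ and $y\in O_v$. So $\Phi-\Phi_v$ is positive on the compact set $B\setminus O_v$, and we can choose $\lambda_v\in(0,\epsilon)$ with
$$\{y\in B:\ \Phi(y)\le\Phi_v(y)+\lambda_v\}\subseteq O_v .$$

The open sets $\{\Phi<\Phi_v+\lambda_v\}$ cover $B$. Take a finite subcover, indexed by $F$, and define
$$\Psi=\max_{v\in F}(\Phi_v+\lambda_v),\qquad\delta=\min_{v\in F}\delta_v .$$
Then $\Phi\le\Psi\le\Phi+\epsilon$ on $B$.

Let $v$ attain the maximum at $y^{j+1}$. Then $y^{j+1}\in O_v$. Every $d\in D$ with $\langle\nabla\Phi(y^{j+1}),d\rangle\le\delta$ therefore lies outside $D_v$, so $\langle\nabla\Phi(v),y^{j+1}-y^j\rangle\le0$. It follows that
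$$\Psi(y^{j+1})=\Phi_v(y^{j+1})+\lambda_v\le\Phi_v(y^j)+\lambda_v\le\Psi(y^j).$$
Thus $\Phi(y^{j'})\le\Psi(y^{j'})\le\Psi(y^j)\le\Phi(y^j)+\epsilon$ for $j'\ge j$. ∎

### A.5 Proof of Proposition 5.9

In any one realization, $z^t$ takes finitely many values. So $\|z^t\|_\infty$ is at most its limit superior on all late days.

Suppose the proposition fails. Then there is a sequence of instances $n=1,2,\dots$, with the same network and the same $\kappa$, each having a $q_n$-regular realization such that
$$R_n:=\limsup_{t\to\infty}\|z^t\|_\infty\quad\text{satisfies}\quad R_n/q_n\to\infty .$$
Passing to a subsequence, we may assume that $\mathbb K^+$, and hence $J$, is the same in all instances. We mostly suppress the index $n$.

**Rescaling the costs.** Give each coordinate $h\in J$ a *steepness* $S_h>0$. For a route $k\in\mathbb K^+$, put $S_k=\gamma_k$. For a link $e$, let $S_e$ be the increase of $u_e$ over the interval
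$$I_e=\big[\max\{x_e^*-2R_n,0\},\ x_e^*+2R_n\big].$$
Define
$$G_e^n(y)=\frac{u_e(x_e^*+R_ny)-u_e(x_e^*)}{S_e}\qquad\text{when }x_e^*+R_ny\in I_e .$$
If necessary, extend $G_e^n$ continuously to the left with slope one, so that it is defined on $[-2,2]$.

By Assumption 5.1, each half of an interval carries a fraction between $1/(1+\kappa)$ and $\kappa/(1+\kappa)$ of the increase of $u_e$ over that interval. A dyadic subinterval of $I_e$ of generation $r$ therefore carries a fraction between $(1+\kappa)^{-r}$ and $(\kappa/(1+\kappa))^r$ of $S_e$.

The length of $I_e$ is between $2R_n$ and $4R_n$. The upper bound thus makes the functions $G_e^n$ equicontinuous. The lower bound keeps their increase over any fixed nondegenerate interval bounded away from zero. By the Arzelà–Ascoli theorem, along a subsequence each $G_e^n$ converges uniformly to a continuous, strictly increasing function that vanishes at zero.

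Pass to a further subsequence along which every ratio $S_h/S_{h'}$ converges in $[0,\infty]$. This partitions $J$ into classes $J_1,J_2,\dots$. Ratios within a class have finite positive limits, and the steepness of a later class is negligible compared with that of an earlier one.

We prove by induction on $l$ that
$$\frac1{R_n}\limsup_{t\to\infty}\|z^t_{J_l}\|_\infty\longrightarrow0\qquad(n\to\infty). \tag{7}$$
Once (7) holds for every class, it contradicts the definition of $R_n$.

Below, $o(1)$ denotes a quantity that, for all $j$ beyond an index depending on $n$, is bounded in absolute value by a number that tends to zero with $n$.

**The shadow follows the traffic.** Assume (7) for the classes before $I=J_l$. Let $H$ be their union, which is empty if $l=1$. In each instance take an $H$-shadow, and put $y^j=z(\pi^{t_j})/R_n$. Then $y_H^j=0$.

By (R1), the vectors $z^t$ on two days of the same late window differ by at most $2q_n$ in each coordinate. Lemma 5.7(a) and the induction hypothesis then give
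$$\max_{t_j\le t\le t_{j+1}}\big\|z^t/R_n-y^{j+1}\big\|_\infty=o(1). \tag{8}$$
For large $n$ and late $j$, we therefore have $\|y^j\|_\infty\le2$, and $y_I^j$ lies in the box
$$B=[-2,2]^{I\cap\mathbb E}\times[0,2]^{I\cap\mathbb K^+}.$$

**The limiting potential.** Let $S$ be the steepness of one fixed member of $I$. For a link $e\in I$, let $G_e$ be the uniform limit of $(S_e/S)\,G_e^n$. For a route $k\in I$, let $G_k$ be the positive constant $\lim S_k/S$. Define on $B$
$$\Phi(y)=\sum_{h\in I}\int_0^{y_h}G_h(v)\,dv .$$
This function does not depend on $n$ and meets the hypotheses of Lemma 5.8. It vanishes at the origin and is positive elsewhere on $B$.

By (8) and uniform convergence,
$$\bar g_I^j/S=\nabla\Phi(y_I^{j+1})+o(1).$$
For $h$ in a later class, $|\bar g_h^j|\le S_h$ for late $j$, so $\bar g_h^j/S=o(1)$. Consequently, uniformly over $d$ in any bounded set of vectors with $d_H=0$,
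$$\langle\bar g^j,d\rangle/S=\langle\nabla\Phi(y_I^{j+1}),d_I\rangle+o(1). \tag{9}$$
The costs of the steeper coordinates may be far larger than $S$, but they drop out exactly because $d_H=0$.

**The shadow comes near equilibrium.** By Lemma 5.7(c), in each instance there are infinitely many $j$ with $\langle\bar g^j,y^{j+1}\rangle/S\le1/n$. For these $j$, convexity and (9) give
$$\Phi(y_I^{j+1})\le\langle\nabla\Phi(y_I^{j+1}),y_I^{j+1}\rangle\le o(1). \tag{10}$$

**The shadow stays near equilibrium.** Fix $\epsilon>0$, and take $\delta$ from Lemma 5.8 for $\Phi$ and $D=\{d_I:d\in D_H\}$. This $\delta$ does not depend on $n$.

In each instance, $\varepsilon_j/S\to0$ as $j\to\infty$. By Lemma 5.7(b) and (9), for every large $n$ a tail of the sequence $(y_I^j)$ therefore satisfies the hypothesis of Lemma 5.8. Starting from a late index at which (10) holds, we obtain
$$\limsup_{n\to\infty}\ \limsup_{j\to\infty}\ \Phi(y_I^j)\le\epsilon .$$

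The number $\epsilon$ was arbitrary, and $\Phi$ is continuous with its only zero on $B$ at the origin. Hence $\|y_I^j\|_\infty=o(1)$. Together with (8), this proves (7) for $J_l$ and completes the induction. ∎

### A.6 Proofs of Theorems 5.2 and 5.3

*Proof of Theorem 5.2.* By Propositions 5.6 and 5.9, almost surely $\|z^t\|_\infty\le C_2q$ on all late days. The link coordinates of $z^t$ are $x^t-x^*$. Its other coordinates count the travelers on each route that is not shortest at WE. This proves (i) for any $C\ge|\mathbb K|C_2$.

For (ii), the WE link flow is unique, so $\mathbb P^*=\mathbb P_J$. By (2), every $p\in\mathbb P^*$ satisfies
$$\langle s^t,p\rangle=\langle U^t,x^*\rangle+\langle s^0+W^t,p\rangle .$$
The solutions of (3) are therefore exactly the minimizers that define a $J$-shadow. The proof of Lemma 5.7(a) applies to each of them on every late day, and gives $\|p^t-\pi^t\|_1\le C_1(1+C_2)q$.

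For (iii), we may assume $\theta>b$. By Lemma 5.4, on late days all but $m+\lfloor2\Lambda\rfloor$ travelers have a route that is better than each of their others by more than $t^\theta$. By Assumption 4.2, all but $n_0$ of them take it. ∎

*Proof of Theorem 5.3.* Neither Proposition 5.6 nor Lemma 5.7 uses Assumption 5.1. Take an $H$-shadow with $H=\emptyset$. For $t_j\le t<t_{j+1}$, put $\tilde x^t=x(\pi^{t_{j+1}})$ and
$$A_t=\langle u(x^t)-u(x^*),\,x^t-x^*\rangle,\qquad\tilde A_t=\langle u(x^t)-u(x^*),\,\tilde x^t-x^*\rangle .$$
The route coordinates contribute nonnegative terms to the sum in Lemma 5.7(c). Hence
$$\limsup_{n\to\infty}\frac1{t_n}\sum_{t<t_n}\tilde A_t\le0 .$$

On late days, $\pi^{t_{j+1}}$ agrees with $p^t$ on every settled traveler. So $\|x^t-\tilde x^t\|_2\le q\sqrt{2\ell}$. Cocoercivity gives $\|u(x^t)-u(x^*)\|_2\le\sqrt{LA_t}$, and therefore
$$A_t\le\tilde A_t+q\sqrt{2\ell LA_t}\le\tilde A_t+\tfrac12A_t+\ell Lq^2 .$$
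Averaging gives the stated bound along $T=t_n$. It extends to all $T$ because $A_t\ge0$ and $t_{n+1}/t_n\to1$. The last claim follows from $\|u(x^t)-u(x^*)\|_2^2\le LA_t$. ∎

## References

Beckmann, M., McGuire, C. B. and Winsten, C. B. (1956). *Studies in the Economics of Transportation*. Yale University Press.

Block, H. D. and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society* 26.

Blum, A., Even-Dar, E. and Ligett, K. (2006). Routing without regret: On convergence to Nash equilibria of regret-minimizing algorithms in routing games. *PODC*.

Braverman, M., Mao, J., Schneider, J. and Weinberg, S. M. (2018). Selling to a no-regret buyer. *EC*.

Bravo, M. and Mertikopoulos, P. (2017). On the robustness of learning in games with stochastically perturbed payoff observations. *Games and Economic Behavior* 103.

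Cascetta, E. (1989). A stochastic process approach to the analysis of temporal dynamics in transportation networks. *Transportation Research Part B* 23.

Cauvin, P.-L., Legacci, D. and Mertikopoulos, P. (2025). The impact of uncertainty on regularized learning in games. arXiv:2506.13286.

Chotibut, T., Falniowski, F., Misiurewicz, M. and Piliouras, G. (2020). The route to chaos in routing games: When is price of anarchy too optimistic? *NeurIPS*.

Cook, W., Gerards, A. M. H., Schrijver, A. and Tardos, É. (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming* 34.

Davis, G. A. and Nihan, N. L. (1993). Large population approximations of a general stochastic traffic assignment model. *Operations Research* 41.

Harsanyi, J. C. (1973). Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points. *International Journal of Game Theory* 2.

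Horowitz, J. L. (1984). The stability of stochastic equilibrium in a two-link transportation network. *Transportation Research Part B* 18.

Hsu, J., Morgenstern, J., Rogers, R., Roth, A. and Vohra, R. (2016). Do prices coordinate markets? *STOC*.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71.

Kleinberg, R., Piliouras, G. and Tardos, É. (2009). Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*.

Krichene, W., Drighès, B. and Bayen, A. M. (2015). Online learning of Nash equilibria in congestion games. *SIAM Journal on Control and Optimization* 53.

Li, J., Wang, Q., Feng, L., Xie, J. and Nie, Y. (2024). A day-to-day dynamical approach to the most likely user equilibrium problem. arXiv:2401.08013.

Li, J., Wang, Z. and Nie, Y. (2023). Wardrop equilibrium can be boundedly rational: A new behavioral theory of route choice. arXiv:2304.02500.

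Marden, J. R., Arslan, G. and Shamma, J. S. (2009). Joint strategy fictitious play with inertia for potential games. *IEEE Transactions on Automatic Control* 54.

Marsili, M. and Challet, D. (2001). Trading behavior and excess volatility in toy markets. *Advances in Complex Systems* 4. arXiv:cond-mat/0004376.

OpenAI (2026). Boundedness and persistence of weakly reversible mass-action systems. Preprint, github.com/openai/math.

Peres, Y., Popov, S. and Sousi, P. (2013). On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society* 44. arXiv:1203.3459.

Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37.

Wardrop, J. G. (1952). Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers* 1.
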